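\documentclass[nonacm,sigconf]{acmart}
\usepackage{dsfont}
\usepackage[ruled,linesnumbered]{algorithm2e}
\setcopyright{none}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\diam}{\mathit{diam}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Estimating the Percolation Centrality of Large Networks through the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lima, da Silva and Vignatti proved, using pseudo-dimension theory, that $\Oh(\epsilon^{-2}\log(\diam(G)/\delta))$ random shortest paths suffice to estimate the percolation centrality of all vertices of a graph $G$ within $\epsilon$ with probability $1-\delta$. Here $\diam(G)$ is the vertex-diameter, edge weights are positive, and the centrality is normalized by a factor $1/(n(n-1))$. We give a short proof of this theorem, for the same estimator and all $0<\epsilon,\delta\le 1$. The triangle inequality shows that every term of the estimator is at most $1/(n-2)$, and Hoeffding's inequality with a union bound completes the argument. The proof gives an explicit constant and removes the diameter from the sample size. In a separate section we show, also by elementary means, that an importance sampling estimator needs only $\Oh(\epsilon^{-2}\log(D/\delta))$ paths when the normalizing factor is dropped, for arbitrary percolation states and any given upper bound $D\ge2$ on the vertex-diameter.
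\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When an infection or a rumor spreads over a network, the vertices that lie between its more affected and less affected parts deserve special attention. The \emph{percolation centrality} is designed to find them. Each vertex carries a state between $0$ and $1$, and a vertex receives credit for the shortest paths that cross it, in proportion to the drop in state from the first to the last vertex of the path. The measure is due to Piraveenan, Prokopenko and Hossain (2013)~\cite{PPH}, and is named after the processes of Broadbent and Hammersley~\cite{BH}.

Exact computation in the manner of Brandes~\cite{Brandes} runs a shortest path search from every vertex, which is too slow for large graphs. Eppstein and Wang (2004)~\cite{EW}, for closeness, and Brandes and Pich (2007)~\cite{BP}, for betweenness, analyzed sampling algorithms by Hoeffding's inequality and a union bound, at the cost of a term $\log n$ in the sample size. Riondato and Kornaropoulos (2016)~\cite{RK} used VC-dimension to replace $n$ by the vertex-diameter in the case of betweenness. Lima, da Silva and Vignatti (2019)~\cite{LSV} carried this over to percolation centrality. Their main theorem \cite[Theorem~4.3]{LSV} says that, for a universal constant $c$, an average over
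\begin{equation}\label{eq:old}
r=\left\lceil\frac{c}{\epsilon^2}\left(\lfloor\lg(\diam(G)-2)\rfloor+1+\ln\frac1\delta\right)\right\rceil
\end{equation}
random shortest paths estimates all centralities within $\epsilon$ with probability at least $1-\delta$. For fixed $\epsilon$ and $\delta$, they deduce a running time of $\Oh(m\log^2 n)$, or $\Oh((m+n)\log n)$ for unweighted graphs. Their proof builds a range space, bounds its pseudo-dimension with two shattering lemmas of Riondato and Upfal~\cite{RU}, and invokes the uniform convergence theorem of Li, Long and Srinivasan~\cite{LLS}.

Later analyses use Rademacher averages~\cite{LSV2}, or adapt the variance-sensitive bounds of Pellegrina and Vandin~\cite{PV}; see \cite{Cruciani,CP}. The work closest to ours is that of Cruciani and Pellegrina (2025)~\cite{CP}. They point out that the centralities of \cite{LSV} are at most $1/(n(n-1))$, so that returning zeros is a valid answer unless $\epsilon$ is below this value. This makes the mere existence of a fast algorithm for fixed $\epsilon$ immediate. It does not give the theorem above, which concerns the sampling estimator and holds for every $\epsilon$. They also propose importance sampling for the centrality without the factor $1/(n(n-1))$. Their sample size depends on a likelihood ratio, which they show to be bounded when the states still span an interval of length $\Omega(1)$ after any one vertex is deleted \cite[Proposition~5]{CP}.

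In this paper we show that the plain union bound already proves the theorem of \cite{LSV}, even with the diameter term deleted from~\eqref{eq:old}. The terms of the estimator are treated in \cite{LSV} as numbers in $[0,1]$, but by the triangle inequality they lie in $[0,1/(n-2)]$. This puts a factor $(n-2)^2$ in the exponent of Hoeffding's inequality, which more than pays for the union over $n$ vertices. No uniform convergence theorem, variance bound or approximation of the diameter is needed. Using the triangle inequality in this way is familiar from the estimation of average distances in metric spaces~\cite{Indyk}, and \cite[Proposition~5]{CP} is also a lower bound on the denominators that we consider. Our contribution is to notice that this one step replaces the learning theory.

The proof is complete at the end of Section~\ref{sec:approx}. In view of the objection raised in \cite{CP}, we add in Section~\ref{sec:unnormalized} a short treatment of the centrality without the normalizing factor, where the same inequality lets us dispense with any assumption on the states.

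\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and states the only concentration result that we quote.

\subsection{Graphs and Percolation Centrality}

Let $G=(V,E)$ be a directed or undirected graph, not necessarily connected, with $n\ge3$ vertices, $m$ edges and positive edge weights. (With fewer vertices no path has an internal vertex, and there is nothing to estimate.) We write $\Int(\gamma)$ for the set of internal vertices of a path $\gamma$, and $\diam(G)$ for the largest number of vertices on a shortest path. There are $\sigma_{uw}$ shortest paths from $u$ to $w$, of which $\sigma_{uw}(v)$ have $v$ as an internal vertex. The set $P_u(t)$ consists of the vertices that immediately precede $t$ on some shortest path from $u$ to $t$. Thus $\sigma_{uu}=1$ and $\sigma_{ut}=\sum_{z\in P_u(t)}\sigma_{uz}$ for $t\ne u$.

Every vertex $v$ has a \emph{percolation state} $x_v\in[0,1]$. Put $R(y)=\max\{y,0\}$ and, for $A\subseteq V$,
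\begin{equation}\label{eq:W}
W(A)=\sum_{(u,w)\in A^2}R(x_u-x_w)=\sum_{\{u,w\}\subseteq A}|x_u-x_w|.
\end{equation}
The two sums agree because $R(y)+R(-y)=|y|$. We abbreviate $W=W(V)$ and $W_v=W(V\setminus\{v\})$. A fraction with denominator zero is read as zero.

\begin{definition}[Percolation Centrality, as in \cite{LSV}]\label{def:p}
For $v\in V$,
\[
p(v)=\frac1{n(n-1)}\sum_{\substack{u,w\in V\setminus\{v\}\\u\ne w}}
\frac{\sigma_{uw}(v)}{\sigma_{uw}}\,\frac{R(x_u-x_w)}{W_v}.
\]
\end{definition}

As in \cite{LSV}, running times count an arithmetic operation or the generation of a random number as one step.

\subsection{Sample Complexity and Hoeffding's Inequality}

\begin{theorem}[see \cite{Hoeffding}, Theorem 2]\label{thm:hoeffding}
Let $\bar X$ be the average of $r$ independent random variables with values in $[0,b]$ and mean $\mu$. For every $\epsilon>0$,
\[
\Pr(|\bar X-\mu|\ge\epsilon)\le2\exp(-2r\epsilon^2/b^2).
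\]
\end{theorem}

\section{The triangle inequality and percolated shortest paths}\label{sec:triangle}

We use the estimator of \cite{LSV}. A \emph{sample} is a triple $s=(u,w,\gamma)$, where $(u,w)$ is a uniformly random ordered pair of distinct vertices and $\gamma$ is a uniformly random shortest path from $u$ to $w$. If $w$ cannot be reached from $u$, then $\gamma$ is empty. For independent samples $s_1,\dots,s_r$, let
\[
\tilde p(v)=\frac1r\sum_{i=1}^rf_v(s_i),\qquad
f_v(s)=\frac{R(x_u-x_w)}{W_v}\,\mathds{1}[v\in\Int(\gamma)].
\]

\begin{theorem}\label{thm:mean}
For every $v\in V$ we have $\mathbb{E}[f_v(s)]=p(v)$.
\end{theorem}

\begin{proof}
A pair $(u,w)$ is drawn with probability $1/(n(n-1))$. Given the pair, $v$ is internal to $\gamma$ with probability $\sigma_{uw}(v)/\sigma_{uw}$, which is zero if $v\in\{u,w\}$. Summing over the pairs gives Definition~\ref{def:p}.
\end{proof}

The next statement is the key step. If two states are far apart, then every other state is far from one of them, and so the denominator is large.

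\begin{theorem}\label{thm:triangle}
For distinct $u,v,w\in V$,
\[
W_v\ge(n-2)\,|x_u-x_w|.
\]
Consequently $0\le f_v\le1/(n-2)$ for every $v\in V$.
\end{theorem}

\begin{proof}
In the sum over unordered pairs in~\eqref{eq:W}, keep only the pairs that contain $u$ or $w$. This gives
\[
W_v\ge|x_u-x_w|+\sum_{z\notin\{u,v,w\}}\bigl(|x_u-x_z|+|x_z-x_w|\bigr),
\]
and each of the $n-3$ summands is at least $|x_u-x_w|$. The bound on $f_v$ follows, since $f_v(u,w,\gamma)=0$ unless $u,v,w$ are distinct.
\end{proof}

\section{Approximation to the percolation centrality}\label{sec:approx}

We first bound the error of the estimator, and then check that it can be computed in the required time.

\begin{theorem}\label{thm:tail}
For every integer $r\ge1$ and every $\epsilon>0$,
\[
\Pr\Bigl(\max_{v\in V}|\tilde p(v)-p(v)|\ge\epsilon\Bigr)
\le2n\exp\bigl(-2(n-2)^2r\epsilon^2\bigr).
\]
\end{theorem}

\begin{proof}
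By Theorems~\ref{thm:mean} and~\ref{thm:triangle}, Hoeffding's inequality applies to $\tilde p(v)$ with $\mu=p(v)$ and $b=1/(n-2)$. Add the resulting bounds over the $n$ vertices.
\end{proof}

\subsection{Algorithm description and analysis}

Algorithm~\ref{alg:main} is the algorithm of \cite{LSV}, with the sample size supplied as an input. It obtains the denominators from prefix sums, as in \cite{LSV}, and draws paths by the backward walk of \cite{RK}. We include the short verifications of both steps.

\begin{theorem}\label{thm:denominators}
Once the states are sorted, $W$ and all the values $W_v$ can be computed in $\Oh(n)$ time.
\end{theorem}

\begin{proof}
Name the vertices $1,\dots,n$ so that $x_1\le\dots\le x_n$, and compute the prefix sums $y_k=x_1+\dots+x_k$. They give
\begin{align*}
\ell_k&=\sum_{j<k}(x_k-x_j)=kx_k-y_k,\\
h_k&=\sum_{j>k}(x_j-x_k)=y_n-y_k-(n-k)x_k.
\end{align*}
By~\eqref{eq:W}, $W=\sum_k\ell_k$ and $W_k=W-\ell_k-h_k$.
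\end{proof}

\begin{algorithm}[!htbp]
\SetAlgoNoLine
\SetAlgoNoEnd
\DontPrintSemicolon
\KwData{Graph $G$, states $x$, sample size $r$.}
\KwResult{The estimates $\tilde p(v)$, $v\in V$.}
sort the states and compute every $W_v$\;
$\tilde p(v)\leftarrow0$ for all $v\in V$\;
\For{$i\leftarrow1$ \KwTo $r$}{
  draw distinct $u,w\in V$ uniformly\;
  compute $P_u(t)$ and $\sigma_{ut}$ for all $t\in V$\;
  \If{$\sigma_{uw}>0$}{
    $t\leftarrow w$\;
    \While{$t\ne u$}{
      draw $z\in P_u(t)$ with probability $\sigma_{uz}/\sigma_{ut}$\;
      \lIf{$z\ne u$}{add $R(x_u-x_w)/(rW_z)$ to $\tilde p(z)$}
      $t\leftarrow z$\;
    }
  }
}
\Return{$\tilde p$}
\caption{\textsc{EstimatePercolation}$(G,x,r)$}
\label{alg:main}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\epsilon,\delta\le1$, let $c=1$, and let $r$ be any integer with
\begin{equation}\label{eq:new}
r\ge\frac{c}{\epsilon^2}\left(1+\ln\frac1\delta\right).
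\end{equation}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies $|\tilde p(v)-p(v)|\le\epsilon$ for all $v\in V$ simultaneously. If $n\ge4$, the same holds with $c=1/2$.
\end{theorem}

\begin{proof}
The backward walk follows a given shortest path $u=t_0,\dots,t_j=w$ with probability $\prod_{i=1}^j\sigma_{ut_{i-1}}/\sigma_{ut_i}=1/\sigma_{uw}$. Hence the output is the estimator of Section~\ref{sec:triangle}.

Put $k=2c(n-2)^2$. Both for $c=1$, $n\ge3$ and for $c=1/2$, $n\ge4$, we have $k\ge\ln(2n)\ge1$. By Theorem~\ref{thm:tail} and~\eqref{eq:new}, the probability of failure is at most $2ne^{-k}\delta^k\le\delta$.
\end{proof}

This contains \cite[Theorem~4.3]{LSV}. If $\diam(G)\ge3$, the sample size~\eqref{eq:old} satisfies~\eqref{eq:new}, and it still does if $\diam(G)$ is replaced by any estimate that is at least $3$. If $\diam(G)\le2$, then $p$ and $\tilde p$ are identically zero. For $n\ge4$, the theorem also justifies the choice $c=1/2$ made in the experiments of \cite{LSV}.

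\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} runs in $\Oh(r(m+n)\log n)$ time.
\end{theorem}

\begin{proof}
The preprocessing takes $\Oh(n\log n)$ time by Theorem~\ref{thm:denominators}. In each iteration, Dijkstra's algorithm lists the vertices by distance from $u$ in $\Oh((m+n)\log n)$ time. One pass in this order finds all $P_u(t)$ and $\sigma_{ut}$ in $\Oh(m+n)$ time. The backward walk scans each predecessor list at most once, which also takes $\Oh(m+n)$ time.
\end{proof}

\begin{corollary}\label{cor:time}
On unweighted graphs, Algorithm~\ref{alg:main} runs in $\Oh(r(m+n))$ time after an $\Oh(n\log n)$ sort of the states.
\end{corollary}

\begin{proof}
Use breadth-first search in place of Dijkstra's algorithm.
\end{proof}

These are the bounds of \cite[Theorem~4.4 and Corollary~4.5]{LSV}, where the first is written under the tacit assumption $n=\Oh(m)$ and the second leaves out the cost of the sort. (That cost is absorbed if $\epsilon<1/(n(n-1))$, since then $r\ge n$. For larger $\epsilon$ it can be avoided by returning zeros, as in \cite{CP}.) For fixed $\epsilon$ and $\delta$, Theorem~\ref{thm:main} allows a constant $r$, so Algorithm~\ref{alg:main} takes $\Oh((m+n)\log n)$ time even on weighted graphs.

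\section{Approximation without the normalizing factor}\label{sec:unnormalized}

Nothing in this section is needed for the main theorem. We now estimate
\[
q(v)=n(n-1)\,p(v)\in[0,1]
\]
within $\epsilon$, a much stronger requirement. We use the importance sampling of Cruciani and Pellegrina~\cite{CP}, which draws a pair $(u,w)$ with probability $R(x_u-x_w)/W$ and has likelihood ratio $W/W_v$ at the vertex $v$. Theorem~\ref{thm:triangle} shows that this ratio can be large at only two vertices, and we sample for those two separately. Throughout, the vertices are named $1,\dots,n$ so that $x_1\le\dots\le x_n$.

\begin{lemma}\label{lem:ratio}
If $1<v<n$, then $W\le2W_v$.
\end{lemma}

\begin{proof}
We have $W-W_v=\sum_{z\ne v}|x_v-x_z|$. The terms $z=1$ and $z=n$ add up to $x_n-x_1$, and each of the other $n-3$ terms is at most $x_n-x_1$. So $W-W_v\le(n-2)(x_n-x_1)\le W_v$ by Theorem~\ref{thm:triangle}.
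\end{proof}

To obtain the diameter rather than $n$ in the sample size, we follow Pellegrina and Vandin~\cite{PV} in charging each vertex a failure probability proportional to its mean. The tail bound below is a scalar variant of an argument of Minsker~\cite{Minsker}, written with the hyperbolic cosine as in Pinelis~\cite{Pinelis}.

\begin{lemma}\label{lem:cosh}
Let $\bar X$ be the average of $r$ independent random variables with values in $[0,1]$ and mean $\mu$. For $0<\eta\le1$,
\[
\Pr(|\bar X-\mu|\ge\eta)\le\frac{2\mu}{e^{r\eta^2/4}-1}.
\]
\end{lemma}

\begin{proof}
Let $Z=r(\bar X-\mu)$, $\lambda=\eta/2$ and $a=r\lambda^2$. Each variable has variance at most $\mu$, and $e^t\le1+t+t^2$ for $|t|\le1$. Therefore
\[
\mathbb{E}[e^{\pm\lambda Z}]\le(1+\lambda^2\mu)^r\le e^{a\mu}\le1+\mu(e^a-1),
\]
the last step by convexity. The nonnegative variable $\cosh(\lambda Z)-1$ thus has mean at most $\mu(e^a-1)$. When $|\bar X-\mu|\ge\eta$, its value is at least
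\[
\cosh(2a)-1=\tfrac12(e^a-e^{-a})^2\ge\tfrac12(e^a-1)^2.
\]
Markov's inequality gives the claim.
\end{proof}

\begin{theorem}\label{thm:unnormalized}
Given $0<\epsilon,\delta\le1$ and $D\ge\max\{2,\diam(G)\}$, let
\[
r=\left\lceil\frac{16}{\epsilon^2}\ln\left(1+\frac{2D}{\delta}\right)\right\rceil.
\]
For arbitrary states, at most $3r$ sampled shortest paths yield estimates $\tilde q$ such that, with probability at least $1-\delta$, $|\tilde q(v)-q(v)|\le\epsilon$ for all $v\in V$. The time bounds of Theorem~\ref{thm:time} and Corollary~\ref{cor:time} hold for computing $\tilde q$.
\end{theorem}

\begin{proof}
Let $A_v=V$ for $1<v<n$, and $A_v=V\setminus\{v\}$ for $v\in\{1,n\}$. For each of these three sets $A$, draw a batch of $r$ independent paths as follows. Choose $(u,w)\in A^2$ with probability $R(x_u-x_w)/W(A)$, and then a uniform shortest path from $u$ to $w$ in the whole graph $G$. The path is empty if $W(A)=0$ or if $w$ is unreachable.

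Let $\tilde\mu_v$ be the fraction of the paths in the batch of $A_v$ that have $v$ as an internal vertex. Since $A_v\supseteq V\setminus\{v\}$, its mean is
\[
\mu_v=\sum_{\substack{u,w\in V\setminus\{v\}\\u\ne w}}
\frac{\sigma_{uw}(v)}{\sigma_{uw}}\,\frac{R(x_u-x_w)}{W(A_v)}.
\]
Thus $q(v)=\alpha_v\mu_v$ with $\alpha_v=W(A_v)/W_v$, and $\alpha_v\le2$ by Lemma~\ref{lem:ratio} and the choice of $A_1$ and $A_n$. We output $\tilde q(v)=\alpha_v\tilde\mu_v$.

A path has at most $D-2$ internal vertices, so $\sum_{1<v<n}\mu_v\le D-2$ and $\sum_v\mu_v\le D$. An error larger than $\epsilon$ at $v$ requires $|\tilde\mu_v-\mu_v|\ge\epsilon/2$. By Lemma~\ref{lem:cosh} and a union bound, this happens at some vertex with probability at most
\[
\frac{2D}{e^{r\epsilon^2/16}-1}\le\delta.
\]

To draw a pair when $W(A)>0$, compute the numbers $\ell_u$ of Theorem~\ref{thm:denominators} for the sorted states of $A$. Choose $u\in A$ with probability $\ell_u/W(A)$, and then $w\in A$ with probability $R(x_u-x_w)/\ell_u$. This takes $\Oh(n)$ time, and the path is then drawn as in Algorithm~\ref{alg:main}.
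\end{proof}

The choice $D=n$ is always valid. For fixed $\epsilon$ and $\delta$, it gives time $\Oh((m+n)\log^2n)$ on weighted graphs and $\Oh((m+n)\log n)$ on unweighted ones. The data-dependent sample size of \cite{CP} may be smaller on particular instances.

\section{Conclusion}

The guarantee of Lima, da Silva and Vignatti follows from the bound $f_v\le1/(n-2)$ and Hoeffding's inequality, and under their normalization $\lceil\epsilon^{-2}(1+\ln(1/\delta))\rceil$ samples suffice whatever the diameter. The same use of the triangle inequality bounds the likelihood ratio of importance sampling at all but two vertices. As a result, a sample size of the order they obtained is also enough, with a different estimator, for the centrality without the normalizing factor.

\end{document}
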